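# Sharp Sample Size Requirements for Additive Density Regression Under General Transformations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In additive density regression, $n$ random densities are transformed to a linear space and regressed on vector predictors. Suppose that the densities are Lipschitz, bounded away from zero, and seen through $N$ draws each. Existing theory for sup-norm Lipschitz transformations then incurs an error of order $(\log N/N)^{1/3}$, so that it needs about $n^{6/5}\log n$ draws per density to estimate a twice differentiable component at rate $n^{-2/5}$. We show that this requirement cannot be weakened for that class of transformations. For the transformation $(f-1)/\min f$, and $N$ at least a power of $n$, the pointwise minimax rate is $n^{-2/5}+(\log N/N)^{1/3}$. The second term cannot be improved even for fixed models with independent errors. We also find the worst-case rate over Lipschitz transformations for all $n$ and $N$, exactly if $\log(2n)\le N^{1/3}$ and up to logarithms otherwise. For transformations of Hölder smoothness $s\ge1$ and $N\asymp n^\alpha$, the worst-case critical exponent for the rate $n^{-2/5}$ is $\alpha=\max\{6/(5s),2/5\}$.

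**KEYWORDS** Additive models; Minimax lower bounds; Moment matching; Random densities; Two-level sampling.

## 1. Introduction

We consider predictor vectors $\mathbf X_i$ paired with random densities $f_i$, $i=1,\dots,n$, where each $f_i$ is known only through $N$ draws. Building on Petersen and Müller (2016), Han, Müller, and Park (2019), henceforth HMP, model $\mathrm E(\Psi(f)\mid\mathbf X)$ additively for a transformation $\Psi$. They estimate each density by a kernel method with bandwidth $b$ and apply smooth backfitting to the transformed estimates. Their theory asks only that $\Psi$ be bounded and Lipschitz in the sup norm.

Estimating the densities adds a term of order $a_n=b+\{\log N/(Nb)\}^{1/2}$ to their Theorem 2. At best this has the order

$$\rho_N=(\log N/N)^{1/3}. \tag{1.1}$$

Their limit theorem assumes $a_n=o(n^{-2/5})$, that is, $N\gg n^{6/5}\log n$. Every unit must then supply more observations than there are units.

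This looks like an artifact, because (1.1) is the rate for estimating a *single* density in the sup norm (Khasminskii 1979), and pooling across units usually helps. It does for functional data (Cai and Yuan 2011) and for binomial mixtures (Tian, Kong, and Valiant 2017; Vinayak et al. 2019; Lee and Kennedy 2026). The work closest to ours is Bourarach, Heck, and Patilea (2026), who obtain minimax rates for the mean quantile function under the same sampling scheme, following Bigot et al. (2018) and Peng et al. (2026). There, pooling gains a power of $\log n$ over a wide range of $N$.

Those minimax results concern particular targets. Later additive theory with reconstructed responses gives upper bounds (Jeon and Van Bever 2022). Worst-case rates over classes of functionals are known when all data come from one distribution (Ibragimov, Nemirovskii, and Khasminskii 1986; Koltchinskii and Li 2023), but they do not say how much of the error survives averaging over $n$ units.

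We obtain three results for pointwise estimation of a component, under the regularity conditions in Section 3.

1. For the simple transformation $(f-1)/\min f$ and $N\ge n^\alpha$, no estimator improves on (1.1), not even by a logarithm.
2. For the hardest Lipschitz transformation, improving on (1.1) takes at least $\exp(N^{1/3-o(1)})$ units. We find the exact rate through this transition, using a new estimator, and the rate up to logarithms beyond it.
3. Smoothness of $\Psi$ lowers the worst-case critical exponent from $6/5$ to $2/5$, and no further.

The lower bounds use explicit transformations that satisfy the conditions of HMP. We do not claim them for the log-quantile or log-hazard transformations. They show that a better theorem for either one must use more than the Lipschitz condition.

Section 2 describes the model and the estimators, and Section 3 states the results. All proofs are in the Supplementary Material that follows.

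## 2. Model and Estimation

### 2.1. Model and Transformations

Let $(\mathbf X_i,f_i)$ be independent copies of $(\mathbf X,f)$, where $\mathbf X\in[0,1]^d$ and $f$ is a density on $[0,1]$. We observe $\mathbf X_i$ and $N$ conditionally independent draws from $f_i$. The model is

$$\Psi(f)=g_0+\sum_{j=1}^d g_j(\cdot,X_j)+\varepsilon,\qquad \mathrm E(\varepsilon\mid\mathbf X)=0,\quad \mathrm Eg_j(\cdot,X_j)=0. \tag{2.1}$$

The target is $g_1(u_0,x_0)$ for a fixed $(u_0,x_0)\in(0,1)^2$.

Let $J=[0,u_0/2]$. Fix a smooth $\phi$ supported in $(0,1)$ with $|\phi|\le1$, $\phi(1-t)=-\phi(t)$, and $\phi=1$ on $[1/8,1/4]$. Divide $J$ into $k$ equal cells and put

$$B_{k,\theta}=\sum_{l=1}^k\theta_l\phi_{k,l},\qquad \phi_{k,l}(u)=\phi(ku/|J|-l+1).$$

With $\operatorname{osc}_J=\max_J-\min_J$, define

$$\Pi(h)=\inf\Big\{\operatorname{osc}_J(h-\delta B_{k,\theta}):\ \delta\ge0,\ k\in\{8,8^2,\dots\},\ \theta\in\{\pm1\}^k,\ \prod_l\theta_l=1\Big\}.$$

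This functional is nonnegative, positively homogeneous and 2-Lipschitz in the sup norm.

Our transformations $\Psi_*$, $\Psi_\dagger$ and $\Psi_s$, $s>1$, have the form $\Psi(f)=A(f)(f-1)$, with

$$\begin{aligned}A_*(f)&=1/\min f,\qquad A_\dagger(f)=1/\min f+\Pi(f-1),\\ A_s(f)&=\int_0^1\{f^{-2}+(f-1)_+^s\}+\{f(0)-1\}^2.\end{aligned} \tag{2.2}$$

Each is bounded and Lipschitz on $\{1/r\le f\le r\}$ for every $r$, as condition (T) of HMP requires.

Each is also a bijection from the positive Lipschitz densities onto the *linear space* of Lipschitz functions with integral zero. To see this, take $h\ne0$ in that space. The equation $\Psi(f)=h$ means that $f=1+th$ with $tA(1+th)=1$. On $[0,1/|\min h|)$ the function $t\mapsto A(1+th)$ is continuous, positive, nondecreasing and unbounded, so there is exactly one solution. For $A_s$, note that $\int(1+th)^{-2}$ is convex with zero slope at $t=0$, and that it diverges at the endpoint because $h$ is Lipschitz. In particular, $\Psi_*^{-1}(h)=1+h/(1-\min h)$, which shifts $h$ upward and renormalizes.

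### 2.2. Estimation

Write $\Phi(f)=\Psi(f)(u_0)$. From the draws of unit $i$ we form a possibly randomized pseudo-response $Z_i$ such that, for all admissible $f$,

$$|\mathrm E_fZ-\Phi(f)|\le\beta,\qquad \mathrm E_fZ^2\le V. \tag{2.3}$$

The constructions are given in S.1–S.3. We then use the linear estimator $\hat g=\sum_i\pi_iZ_i$, in the spirit of Donoho (1994), where $\pi$ is a measurable minimizer of

$$\Lambda(\pi)=\sup_G\Big|\sum_i\pi_iG(\mathbf X_i)+\frac1n\sum_iG_1(X_{i,1})-G_1(x_0)\Big|+\beta\|\pi\|_1+V^{1/2}\|\pi\|_2. \tag{2.4}$$

The supremum runs over $G(\mathbf x)=G_0+\sum_jG_j(x_j)$ with $|G_0|,|G_j|,|G_j'|,|G_j''|\le r$, where $r$ is the bound in Section 3. The design density need not be known.

## 3. Theoretical Results

Fix $d\ge1$ and $r\ge2$. Let $\mathcal P(\Psi)$ be the set of laws of $(\mathbf X,f)$ that satisfy (2.1) and the following conditions.

**(F)** Almost surely $f\in\mathcal F$, the set of differentiable densities with $1/r\le f\le r$ and $|f'|\le r$.

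**(J)** $\mathbf X$ has a density $p$ with $1/r\le p\le r$ on $[0,1]^d$.

**(C)** The functions $g_0,\dots,g_d$ and their partial derivatives up to order two are continuous and bounded by $r$.

Condition (J) bounds the joint density, whereas HMP bound only its bivariate marginals. All our lower bounds use the uniform design. For the transformation we assume one of the following.

**(T₁)** On $\mathcal F$, $\Psi$ is bounded by $L$ and $L$-Lipschitz in the sup norm.

**(Tₛ)** For $s>1$ and $m=\lceil s\rceil-1$, $\Psi$ extends to $\{f\in C[0,1]:1/(2r)<f<2r\}$ with bounded sup-norm Fréchet derivatives of orders $0,\dots,m$, the last being $(s-m)$-Hölder.

The transformation $\Psi_s$ satisfies (Tₛ), because $t^{-2}+(t-1)_+^s$ has this smoothness on $[1/(2r),2r]$. The minimax risk is

$$R_{n,N}(\Psi)=\inf_{\hat g}\sup_{P\in\mathcal P(\Psi)}\mathrm E_P|\hat g-g_1(u_0,x_0)|.$$

Positive constants $c,C$ may depend on all fixed quantities, but not on $n$ or $N$.

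Our first result shows that (1.1) is sharp. The theorems of HMP concern one fixed model, so we give a lower bound of that type as well as a minimax bound.

*Theorem 1.* Let $N=N_n\ge n^\alpha$ for some $\alpha>0$.

(a) As $n\to\infty$, $R_{n,N}(\Psi_*)\asymp n^{-2/5}+\rho_N$.

(b) Let $e_n>0$ satisfy $\liminf e_n/\rho_N=0$. For every sequence of estimators $\hat g_n$ there is a single $P\in\mathcal P(\Psi_*)$, with uniform design and $\varepsilon$ independent of $\mathbf X$, under which $\hat g_n-g_1(u_0,x_0)$ is not $O_p(e_n)$.

(c) An estimator with error $O_p(n^{-2/5})$ under every $P\in\mathcal P(\Psi_*)$ exists if and only if
$$\liminf_{n\to\infty} \frac{N}{n^{6/5}\log n}>0.$$

The model in (b) has continuously differentiable densities, smooth components and bounded continuous errors. It satisfies conditions (T), (J), (C), (M) and (M′) of HMP.

We next remove the restriction on $n$. Put

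$$\lambda=\log(2n),\qquad \ell=\log(e+N/\lambda^3).$$

*Theorem 2.* Let $n,N\ge2$, and let $\Psi$ be any transformation satisfying (T₁).

(a) If $\lambda\le N^{1/3}$, then
$$R_{n,N}(\Psi)\le C\{n^{-2/5}+(\ell/N)^{1/3}\},\qquad R_{n,N}(\Psi_\dagger)\ge c\{n^{-2/5}+(\ell/N)^{1/3}\}.$$

(b) If $\lambda>N^{1/3}$, then
$$R_{n,N}(\Psi)\le \frac{C(\log N)^4}{\min(\lambda,N)},\qquad R_{n,N}(\Psi_\dagger)\ge \frac c{\min(\lambda,N)}.$$

Thus (1.1) remains a lower bound for $\Psi_\dagger$ with as many as $\exp(N^{\gamma})$ units, for any $\gamma<1/3$. Its logarithm disappears as $\log n$ approaches $N^{1/3}$. After that the exponent improves until the risk reaches $1/N$, up to logarithms. We have not closed the logarithmic gap in (b). The estimators behind Theorem 2 establish attainability and are not meant for computation.

The last result shows what a stronger assumption on $\Psi$ buys.

*Theorem 3.* Let $s>1$ and $N\asymp n^\alpha$ with $\alpha>0$. The following hold for large $n$.

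(a) Under (Tₛ), $R_{n,N}(\Psi)\le C\{n^{-2/5}+\rho_N^{\min(s,3)}\}$.

(b) For each fixed $\epsilon>0$, $R_{n,N}(\Psi_s)\ge c\{n^{-2/5}+N^{-s/3-\epsilon}+(nN)^{-2/7}\}$.

Together with the preceding theorems for $s=1$, this identifies the critical exponent

$$\alpha^*(s)=\max\{6/(5s),\ 2/5\}.$$

If $\alpha>\alpha^*(s)$, every transformation of smoothness $s$ admits the rate $n^{-2/5}$. If $\alpha<\alpha^*(s)$, one of them forces a polynomially slower rate. The exponents for $s=1,2,3$ are $6/5$, $3/5$ and $2/5$, and further smoothness does not lower the last value.

## Supplementary Material

Since $R_{n,N}\le r$, we may assume in the upper bounds that $N$ exceeds any fixed constant.

### S.1. The Regression Step and the Upper Bounds in Theorems 1 and 3

*Lemma 1.* If (2.3) holds on $\mathcal F$ with $V\ge1$, then $R_{n,N}(\Psi)\le C\{\beta+(V/n)^{2/5}\}$.

*Proof.* We may assume $V\le n$. Given the design, the expected error of $\hat g$ is at most $\Lambda(\pi)+|n^{-1}\sum_ig_1(u_0,X_{i,1})|$. The second term has expectation at most $rn^{-1/2}$.

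To bound $\min\Lambda$, let $h=\min(x_0,1-x_0)(V/n)^{1/5}$ and let $K_h$ be the uniform density on $[x_0-h,x_0+h]$. Try $\pi_i=W(\mathbf X_i)/n$, where

$$W(\mathbf x)=\{K_h(x_1)-p_1(x_1)\}/p(\mathbf x)$$

and $p_1$ is the density of $X_1$. Then $\mathrm E|W|\le2$ and $\mathrm EW^2\le C/h$. Since $\int(K_h-p_1)=0$, uniformly in $G$,

$$\mathrm E\{W(\mathbf X)G(\mathbf X)+G_1(X_1)\}=\int K_hG_1=G_1(x_0)+O(h^2).$$

Now write $G_j(x)=G_j(0)+\int_0^1G_j'(t)1\{t\le x\}\,dt$. This bounds the supremum of the centered part of (2.4) by sums and integrals of absolute centered averages that do not involve $G$. Each has expectation at most $C(nh)^{-1/2}$. Hence $\mathrm E\min\Lambda\le C\{h^2+(V/(nh))^{1/2}+\beta\}$. ∎

For $\theta\in\mathbb R^k$, let $f^\theta$ interpolate the values $\theta_l$ linearly at the midpoints of $k$ equal bins of $[0,1]$, and be constant on the two outer half-bins. Let $\theta(f)$ be the vector of bin averages of $f$. Then $\|f^{\theta(f)}-f\|_\infty\le2r/k$ on $\mathcal F$.

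Let $\hat\theta$ be the histogram heights computed from a fixed fraction of the draws. For $k\le N/\log N$, Bernstein's inequality and a union bound give

$$\{\mathrm E\|\hat\theta-\theta(f)\|_\infty^q\}^{1/q}\le C_q(k\log N/N)^{1/2},\qquad q\ge1. \tag{S.1}$$

Let $\hat f$ be $f^{\hat\theta}$ with $k=\lceil1/\rho_N\rceil$, clipped to $[1/r,r]$. Then $\mathrm E\|\hat f-f\|_\infty^q\le C_q\rho_N^q$.

Under (T₁), extend $\Phi$ to $C[0,1]$ with the same bound and Lipschitz constant, by McShane's formula followed by clipping. Then $Z=\Phi(\hat f)$ satisfies (2.3) with $\beta\le C\rho_N$ and $V\le C$. By Lemma 1,

$$R_{n,N}(\Psi)\le C(n^{-2/5}+\rho_N), \tag{S.2}$$

which is the upper bound in Theorem 1(a).

Under (Tₛ) we use the Taylor construction of Koltchinskii and Li (2023). Split the draws into $m+1$ equal parts, discarding any remainder. Compute $\hat f$ from one part. From the others compute unclipped estimates $\tilde f_1,\dots,\tilde f_m$ with $k=\lfloor N/\log N\rfloor$. Put

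$$Z=\sum_{j=0}^m\frac1{j!}\Phi^{(j)}(\hat f)[\tilde f_1-\hat f,\dots,\tilde f_j-\hat f].$$

By (S.1), $\mathrm EZ^2\le C$. The function $\bar f=\mathrm E\tilde f_1$ takes values in $[1/r,r]$ and is within $C\rho_N^3$ of $f$. Given $\hat f$, the mean of $Z$ is the Taylor polynomial of $\Phi(\bar f)$ at $\hat f$. So $\beta\le C(\rho_N^s+\rho_N^3)$, and Lemma 1 proves Theorem 3(a).

### S.2. The Upper Bound in Theorem 2(a)

If $\lambda<N^{3/10}$, then $\ell\ge(\log N)/10$ and (S.2) suffices. Assume therefore that $N^{3/10}\le\lambda\le N^{1/3}$.

Put $k=\lceil(N/\ell)^{1/3}\rceil$ and $\Phi_k(\theta)=\Phi(f^\theta)$. This function is bounded by $L$ and $L$-Lipschitz on $(\mathbb R^k,\|\cdot\|_\infty)$, and $|\Phi_k(\theta(f))-\Phi(f)|\le C/k$. We smooth $\Phi_k$ with a kernel concentrated on a small cube and then estimate the smoothed value without bias. As in Yudin's (1976) proof of the multivariate Jackson theorem, the kernel is a square.

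*Step 1: the kernel.* Let $y=c_0e^{-2\ell/3}$, with a small $c_0$ chosen below, and let $D=\lceil ky\rceil$. Since $e^\ell\le e+N^{1/10}$, we have $ky\to\infty$, so $D\le2ky\le k$.

Let $\gamma$ be the standard normal density and $H_j$ its orthonormal Hermite polynomials. For $T\ge1$, choose $\zeta\in C^2$ that is constant on $[-T,T]$ and zero outside $[-T-1,T+1]$, with $\int\zeta^2\gamma=1$ and $|\zeta'|,|\zeta''|\le C$. Its Hermite coefficients satisfy

$$\sum_jj^2\zeta_j^2=\int(\zeta''-z\zeta')^2\gamma\le Ce^{-T^2/4}.$$

Take $T=C_1\sqrt\ell$, with $C_1$ so large that this is at most $y^2/4$.

Let $Q$ be the projection of $\zeta^{\otimes k}$ onto the polynomials of total degree at most $D$ in $L_2(\gamma^{\otimes k})$. Its squared error equals $\Pr(S>D)$, where $S$ is a sum of $k$ independent variables with probabilities $(\zeta_j^2)_{j\ge0}$. Both $\mathrm ES$ and $\operatorname{var}S$ are at most $ky^2/4\le D/2$. Chebyshev's inequality gives $\Pr(S>D)\le ky^2/D^2\le1/k$.

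It follows that $K=Q^2\gamma^{\otimes k}/\|Q\|_2^2$ is a probability density with mass at most $2/k$ outside $[-T-1,T+1]^k$. With $M=N/(2k)$ and $\tau=(2r/M)^{1/2}$,

$$\Big|\int\Phi_k(\theta+\tau z)K(z)\,dz-\Phi_k(\theta)\Big|\le L\tau(T+1)+4L/k\le C(\ell/N)^{1/3}. \tag{S.3}$$

Expand $K=\sum_{|\mathbf j|\le2D}d_{\mathbf j}\bigotimes_l(H_{j_l}\gamma)$. Gaussian hypercontractivity states that $\|Q\|_4\le3^{D/2}\|Q\|_2$ for polynomials of degree at most $D$ (Janson 1997, chap. 5). Thus $\sum d_{\mathbf j}^2\le9^D$ and

$$\sum|d_{\mathbf j}|\le3^D\binom{k+2D}{2D}^{1/2}\le(Ck/D)^D. \tag{S.4}$$

*Step 2: unbiased estimation.* Suppose for now that the number of draws is Poisson with mean $N/2$. The bin counts $N_l$ are then independent Poisson variables with means $M\theta_l$, where $\theta=\theta(f)$. Let $b=1/(M\tau)\le CN^{-1/3}$ and define

$$Z=\int\Phi_k(\tau z)\Big\{\prod_{l=1}^k(1-b\,\partial_l)^{N_l}K\Big\}(z)\,dz. \tag{S.5}$$

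Fix $l$ and put $\mu=M\theta_l$, so that $\mu b^2\le1/2$. We claim that $\kappa_j=(1-b\,\partial)^{N_l}(H_j\gamma)$ satisfies

$$(\mathrm E\|\kappa_0\|_1^2)^{1/2}\le1+Cb^{1/4},\qquad(\mathrm E\|\kappa_j\|_1^2)^{1/2}\le C^j\quad(j\ge1), \tag{S.6}$$

where the norms now refer to Lebesgue measure.

The Fourier transform of $\kappa_j$ is $(1+ib\xi)^{N_l}(i\xi)^je^{-\xi^2/2}/\sqrt{j!}$. After a translation by $bN_l$ it becomes

$$F_j(\xi)=U(t)^{N_l}(i\xi)^je^{-\xi^2/2}/\sqrt{j!},\qquad t=b\xi,\quad U(t)=(1+it)e^{-it}.$$

Since $U'(t)=te^{-it}$, the Poisson generating function gives

$$\begin{aligned}\mathrm E|U^{N_l}|^2&=e^{\mu t^2}\le e^{\xi^2/2},\\ \mathrm E|\partial_\xi U^{N_l}|^2&=b^2t^2\{\mu+\mu^2(1+t^2)\}e^{\mu t^2}\le C(1+\xi^4)e^{\xi^2/2}.\end{aligned}$$

The Gaussian moment formula now yields $\mathrm E(\|F_j\|_2^2+\|F_j'\|_2^2)\le C^{j+1}$. Carlson's inequality $\|\kappa\|_1^2\le C\|\hat\kappa\|_2\|\hat\kappa'\|_2$ proves (S.6) for $j\ge1$.

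For $j=0$, compare $F_0$ with $\bar F(\xi)=e^{-(1-\mu b^2)\xi^2/2}$, which is the transform of a probability density. The quantity

$$\Delta=U(t)-1-t^2/2=\int_0^tx(e^{-ix}-1)\,dx$$

has $\operatorname{Re}\Delta\le0$ and $|\Delta|\le|t|^3/3$. Hence

$$\mathrm E|U^{N_l}-e^{\mu t^2/2}|^2=2e^{\mu t^2}\operatorname{Re}(1-e^{\mu\Delta})\le b|\xi|^3e^{\xi^2/2}.$$

So $\mathrm E\|F_0-\bar F\|_2^2\le Cb$, while $\mathrm E\|F_0'-\bar F'\|_2^2\le C$. The inequalities of Carlson and Cauchy–Schwarz complete the proof of (S.6).

Since $\mathrm E(1+ib\xi)^{N_l}=e^{i\xi\theta_l/\tau}$, the mean of $\kappa_j$ is $(H_j\gamma)(\cdot-\theta_l/\tau)$. Therefore $\mathrm EZ$ is exactly the integral in (S.3).

*Step 3: the variance.* By independence, (S.4) and (S.6),

$$(\mathrm EZ^2)^{1/2}\le L(Ck/D)^D(1+Cb^{1/4})^k\le L\exp\{Ck\sqrt y+CN^{1/4}\},$$

where $C$ does not depend on $c_0$. As $k\le2N^{1/3}\le2\lambda e^{\ell/3}$, we have $k\sqrt y\le2\sqrt{c_0}\,\lambda$. Also $N^{1/4}=o(\lambda)$. A small $c_0$ therefore gives $\mathrm EZ^2\le L^2e^{\lambda/2}\le Cn^{1/2}$.

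With only $N$ draws available, generate the Poisson sample size and set $Z=0$ if it exceeds $N$. This event has probability at most $e^{-cN}$. By Cauchy–Schwarz the mean changes by at most $Le^{\lambda/4-cN/2}\le C/N$. Lemma 1 gives the risk bound $C\{(\ell/N)^{1/3}+n^{-1/5}\}$, and the last term is negligible because $\lambda\ge N^{3/10}$. ∎

### S.3. The Upper Bound in Theorem 2(b)

Let $k=2^q$ be the largest power of two not exceeding $c_0\min(\lambda,N)/(\log N)^4$, and define $\Phi_k$ as in S.2. For a dyadic interval $I$ with $|I|\ge2/k$, let $h_I$ equal $\pm1$ on the two halves of $I$ and vanish elsewhere. Put

$$t_I=\int fh_I/(r|I|^2)\in[-1,1].$$

The bin averages of $f$ are the values $\theta[t]$ of $1+\sum_Ir|I|t_Ih_I$. Changing each $t_I$ by at most $\epsilon_I=1/(kq|I|)$ changes them by at most $r/k$.

Let $U_I$ be independent variables on $[-\pi,\pi]$ with densities proportional to

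$$\Big\{\frac{\sin(p_Ix/2)}{p_I\sin(x/2)}\Big\}^{2q},\qquad p_I=\lceil10/\epsilon_I\rceil.$$

The ratio in braces is at most $\pi/(p_I|x|)$ in absolute value, and it is at least $2/\pi$ for $|x|\le\pi/p_I$. Hence $\Pr(|U_I|>\epsilon_I)\le(11/\pi)(\pi^2/20)^{2q}\le4k^{-2}$.

Define $Q(t)=\mathrm E\Phi_k(\theta[t'])$, where $t_I'=\cos(\arccos t_I+U_I)$. A union bound gives $|Q(t)-\Phi(f)|\le C/k$. The density of $U_I$ is an even trigonometric polynomial of degree at most $10q/\epsilon_I$. So $Q$ is a polynomial, bounded by $L$ on the cube, whose coordinate degrees sum to at most $D=10kq^3$.

The tensor Chebyshev expansion of $Q$ has at most $2^D$ terms, with coefficients at most $2^kL$ in absolute value. Each basis polynomial has absolute monomial coefficients summing to at most $3^D$. The corresponding sum for $Q$ is thus at most $12^DL$.

In every monomial, replace each factor $t_I$ by $h_I(Y)/(r|I|^2)$, using a different draw $Y$ for each factor. If $D\le N$, this gives an unbiased estimator $Z$ of $Q(t)$ with $|Z|\le L(12k^2)^D$. For small $c_0$ we have both $D\le N$ and $Z^2\le L^2e^{\lambda/2}$. Lemma 1 and $n^{-1/5}\le C/\lambda$ finish the proof. ∎

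### S.4. Tools for the Lower Bounds

We use Le Cam's two-point bound. If two laws of the data are within total variation distance $1/2$ and their targets differ by $\Delta$, then any estimator errs by at least $\Delta/2$ with average probability at least $1/4$.

From now on $\mathbf X$ is uniform and $g_2=\dots=g_d=0$. We fix the following smooth functions.

- $v$ and $w$ on $[0,1]$ have integral zero and disjoint supports, with $v\ge-1$, $v=-1$ on $J$, $|w|\le1$ and $w(u_0)=1$.
- $\chi(x)=\{2+\cos2\pi(x-x_0)\}/3$, so that $1/3\le\chi\le1$ and $\chi(x_0)-\int_0^1\chi=1/3$.
- $\psi$ is even and supported in $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$.

We choose a small constant $a>0$ and then a small constant $\eta>0$. In each construction, this makes $f-1$, $f'$ and the derivatives up to order two of the displayed regression function small enough that (F) and (C) hold.

*The term $n^{-2/5}$.* Consider any transformation in (2.2). Let $f=1+\sigma aw$ with $\sigma=\pm1$ and $\Pr(\sigma=1\mid\mathbf X)=1/2+z(X_1)$. With $A_\pm=A(1\pm aw)\in[1,C]$,

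$$\mathrm E(\Psi(f)\mid\mathbf X)=aw\{(A_+-A_-)/2+(A_++A_-)z(X_1)\}.$$

Compare $z=0$ with $z(x)=\eta h^2\psi((x-x_0)/h)$, where $h=\min(x_0,1-x_0)n^{-1/5}$. Even if the $\sigma_i$ are observed, the Kullback–Leibler divergence is at most $C\eta^2nh^5\le C\eta^2$. The targets differ by at least $2a\eta h^2$. By Pinsker's inequality, $R_{n,N}\ge cn^{-2/5}$ in all three theorems.

The next lemma uses moment matching, as in Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Here the two priors are separated by the endpoints of their supports.

*Lemma 2.* For each integer $D\ge1$ there are symmetric laws $\nu_0,\nu_1$ with the same first $D$ moments such that, under $\nu_\omega$, $|\theta|\le(1+\omega)/2$, with equality with probability at least $9^{-D}/2$.

Moreover, let $f_0\ge3/4$ be a density, $0<\delta\le1/4$ and $N\delta^2/k\le D$. Draw $\theta\sim\nu_\omega^{\otimes k}$ and then $N$ observations from $f_0+\delta B_{k,\theta}$. The laws of the observations for $\omega=0,1$ are within total variation distance

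$$k\{eN\delta^2/(kD)\}^{D/2}. \tag{S.7}$$

*Proof.* Let $L_0,\dots,L_D$ be the Lagrange polynomials for the nodes $t_i=-1/2+i/D$. Then

$$\sum_i|L_i(1)|\le\sum_i\frac{(3D/2)^D}{i!(D-i)!}=\frac{(3D)^D}{D!}\le9^D.$$

The signed measure with mass $1$ at $1$ and mass $-L_i(1)$ at $t_i$ annihilates polynomials of degree at most $D$. Its negative and positive parts have equal mass, at most $9^D$. Normalize and symmetrize both parts, and mix each in equal proportions with the uniform law on $\{\pm1/2\}$. This gives $\nu_0$ and $\nu_1$.

For (S.7), change the law of one coordinate $\theta_l$ at a time and condition on the others. The density is then $f_1(1+\theta_lq)$, where $f_1\ge1/2$ and $q=\delta\phi_{k,l}/f_1$. We have $\int qf_1=0$ and $\int q^2f_1\le\delta^2/k$. The likelihood ratio against $f_1^{\otimes N}$ is

$$\sum_{S\subset\{1,\dots,N\}}\theta_l^{|S|}\prod_{i\in S}q(Y_i),$$

and its terms are orthogonal under $f_1^{\otimes N}$. Those with $|S|\le D$ cancel between the two mixtures. With $t=N\delta^2/k\le D$, the squared total variation distance is at most $\sum_{j>D}t^j/j!\le(et/D)^D$. Summing the distances over $l$ proves (S.7). ∎

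### S.5. The Lower Bounds in Theorem 1

For each $n$, let $k(n)$ be the smallest power of 8 that is at least $1/\rho_N$. Let $D(n)=\lfloor\log k(n)/(2\log9)\rfloor$, so that $D\asymp\log N$ and $9^{-D}\ge k^{-1/2}$. If $\delta\le\eta/k$, then $N\delta^2/k\le\eta^2\log N$. For $\eta$ small in terms of $\alpha$, and $n$ large, $n$ times (S.7) is therefore at most

$$N^{1+1/\alpha}(C\eta^2)^{D/2}\le1/4. \tag{S.8}$$

We prove (b) first. Choose $n_1<n_2<\cdots$, and put $k_0=1$, $k_j=k(n_j)$ and $\delta_j=\eta2^{-j}/k_j$. We can choose each $n_j$ so that (S.8) holds and

$$k_j\ge8k_{j-1},\qquad\delta_j\ge je_{n_j},\qquad8k_{j-1}\exp\{-k_j^{1/2}/(16k_{j-1})\}\le1/(8n_j). \tag{S.9}$$

This uses $\liminf e_n/\rho_N=0$ and the fact that $k(n)$ grows at least as a power of $n$.

Fix $\omega\in\{0,1\}^{\mathbb N}$. Divide $J$ into $8k_{j-1}$ equal blocks, called $j$-blocks. Each is a union of cells of the $k_j$-grid. Independently over $j$, draw $\theta^{(j)}$ from $\nu_{\omega_j}^{\otimes k_j}$ with $D=D(n_j)$, conditioned on the event that every $j$-block contains a cell with $|\theta_l^{(j)}|=(1+\omega_j)/2$. By Lemma 2 and (S.9), this event fails with probability at most $1/(8n_j)$. It is invariant under sign changes, so $\mathrm E\theta^{(j)}=0$.

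With these variables independent of $\mathbf X$, define $P_\omega$ by

$$f=1+av+a\chi(X_1)w+B,\qquad B=\sum_{j\ge1}\delta_jB_{k_j,\theta^{(j)}}.$$

The series converges in $C^1$, with norm at most $C\eta$.

The minimum of $f$ is not random. Indeed, $\phi=1$ on $[1/8,2/8]$ and $\phi=-1$ on $[6/8,7/8]$. So every $j$-block contains a $(j+1)$-block on which the $j$th summand equals its minimum, $-\delta_j(1+\omega_j)/2$. A nested sequence of such closed blocks has a common point. Since $f\ge1-a$ outside $J$,

$$\min f=m_\omega:=1-a-\sum_j\delta_j(1+\omega_j)/2.$$

Consequently $\Psi_*(f)=a\{v+\chi(X_1)w\}/m_\omega+B/m_\omega$. The error $B/m_\omega$ is centered and independent of $\mathbf X$, and $g_1(u_0,x_0)=a/(3m_\omega)$.

Changing $\omega_j$ alone changes the target by at least $a\delta_j/6$. To compare the laws of the data at sample size $n_j$, condition on the predictors and all other layers, and apply Lemma 2 to each unit. By (S.8) and (S.9), the total variation distance is at most $1/4+2\cdot1/8=1/2$. Thus, for uniformly distributed $\omega$,

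$$\mathrm E_\omega P_\omega\{|\hat g_{n_j}-g_1(u_0,x_0)|\ge a\delta_j/12\}\ge1/4\qquad\text{for all }j.$$

By the reverse Fatou lemma, there is an $\omega$ for which these probabilities have upper limit at least $1/4$. This is the standard device for individual lower bounds (Antos, Györfi, and Kohler 2000). Since $\delta_j\ge je_{n_j}$, part (b) follows.

For (a), keep only the first layer, let $n_1=n$ be any large integer, and drop the condition involving $e_n$. The two-point bound gives $R_{n,N}(\Psi_*)\ge c\delta_1\ge c'\rho_N$.

Part (c) follows from (a) and from (b) with $e_n=n^{-2/5}$. Indeed, for $N\ge n^\alpha$, the relation $\rho_N=O(n^{-2/5})$ is equivalent to the stated condition. ∎

### S.6. The Lower Bounds in Theorem 2

Let $k\in\{8,8^2,\dots\}$ and $\delta=\eta/k$. Under hypothesis $\omega\in\{0,1\}$, let $\theta$ be independent of $\mathbf X$ and uniform on the sign vectors with $\prod_l\theta_l=(-1)^\omega$. Put

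$$f=1+av+a\chi(X_1)w+\delta B_{k,\theta}.$$

We claim that $\Pi(f-1)=2\delta\omega$. This is clear for $\omega=0$. For $\omega=1$, the zero competitor gives $\Pi\le2\delta$. Any competitor $\delta'B_{k',\theta'}$ leaves an oscillation of at least $2\delta$:

- If $k'=k$, the two sign vectors differ in some cell.
- If $k'<k$, the competitor is constant on some entire cell of the $k$-grid.
- If $k'>k$, the competitor vanishes at relative positions $1/8$ and $7/8$ of each cell of the $k$-grid, where $\delta B_{k,\theta}$ takes the values $\pm\delta$.

Hence $A_\dagger(f)=(1-a-\delta)^{-1}+2\delta\omega$ is not random, and the regression function is $aA_\dagger(f)\{v+\chi(X_1)w\}$. The two targets differ by $2a\delta/3$.

For one unit, condition on $\mathbf X$, on the draws outside $J$, and on the cells in which the other draws fall. The law of this information does not depend on $\theta$. Let $P_{l,\pm}$ be the conditional laws of the $N_l$ draws in cell $l$ when $\theta_l=\pm1$. The two priors differ by $2^{1-k}\prod_l\theta_l$, so the two mixtures differ by $2\bigotimes_l\{(P_{l,+}-P_{l,-})/2\}$. Their total variation distance is therefore exactly $\prod_l\mathrm{TV}(P_{l,+},P_{l,-})$. It vanishes if $k>N$, because some cell is then empty.

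For a single draw within a cell, the squared Hellinger affinity is at least $1-4\delta^2\ge e^{-8\delta^2}$. Thus $\mathrm{TV}(P_{l,+},P_{l,-})^2\le1-e^{-8\delta^2N_l}$. The function $\log(1-e^{-x})$ is increasing and concave, and $\sum_lN_l\le N$. The distance for all $n$ units is therefore at most

$$n(1-e^{-8N\delta^2/k})^{k/2}\le n\exp\{-(k/2)e^{-8N/k^3}\}.$$

So the distance is at most $1/2$ whenever

$$k>N\qquad\text{or}\qquad(k/2)e^{-8N/k^3}\ge\lambda. \tag{S.10}$$

In case (a), take the smallest admissible $k\ge4(N/\ell)^{1/3}$. Here $e^\ell\le4N/\lambda^3$, so $N^{1/3}\ge\lambda e^{\ell/3}/2$, and

$$(k/2)e^{-8N/k^3}\ge\lambda\,\ell^{-1/3}e^{\ell/3-\ell/8}\ge\lambda.$$

In case (b), take the smallest admissible $k\ge4\min(\lambda,N)$. Then either $k>N$ or $k\ge4\lambda>4N^{1/3}$, and (S.10) again holds. In both cases $R_{n,N}(\Psi_\dagger)\ge c/k$, as required. ∎

### S.7. The Lower Bound in Theorem 3

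*The term $N^{-s/3-\epsilon}$.* Let $k=\lceil N^{1/3+\epsilon/s}\rceil$ and $\delta=\eta/k$, so that $N\delta^2/k\le N^{-3\epsilon/s}$. Fix $D\ge s$ so large that $n$ times (S.7) tends to zero. With $\theta\sim\nu_\omega^{\otimes k}$ independent of $\mathbf X$, put

$$f=1+\delta v/2+a\chi(X_1)w+\delta B_{k,\theta}.$$

Write $A_s(f)=A^{(1)}(X_1)+A^{(2)}(\theta)$, where $A^{(2)}$ is the part of the integral in (2.2) over $J$. The function $A^{(1)}$ has uniformly bounded derivatives up to order two, because $\chi\ge1/3$ and $v,w$ have disjoint supports. The function $A^{(2)}$ is even in each $\theta_l$. Hence

$$\mathrm E_\omega(\Psi_s(f)\mid\mathbf X)=\{A^{(1)}(X_1)+\mathrm E_\omega A^{(2)}\}\{\delta v/2+a\chi(X_1)w\},$$

and the targets differ by $(a/3)|\mathrm E_1A^{(2)}-\mathrm E_0A^{(2)}|$.

Under $\omega=0$ we have $f\le1$ on $J$. Under $\omega=1$,

$$\mathrm E_1\int_J(f-1)_+^s\ge\frac{9^{-D}}2\cdot\frac{|J|}8\Big(\frac\delta2\Big)^s.$$

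By moment matching and Taylor's formula, the two expectations of $\int_Jf^{-2}$ differ by $O(\delta^{D+1})=o(\delta^s)$. The targets thus differ by at least $c\delta^s\ge c'N^{-s/3-\epsilon}$.

*The term $(nN)^{-2/7}$.* We add a narrow spike at $0$ that changes $A_s(f)$. Its sign is random, so that it cancels to first order in the regression function and (C) is preserved.

Let $\delta=(nN)^{-2/7}$, and let $\sigma=\pm1$ be uniform and independent of $\mathbf X$. Put $f_\sigma=1+a(w-\sigma v)$ and $A^\sigma=A_s(f_\sigma)$. Compare $f=f_\sigma$ with

$$f(u)=f_\sigma(u)+\sigma z(X_1)\psi(u/\delta)/A^\sigma,\qquad z(x)=\eta\delta\,\psi\big((x-x_0)/\sqrt\delta\big).$$

This is a density because $\int_0^1\psi=0$. On $[0,\delta]$ we have $f_\sigma=1+\sigma a\ne1$, so the integrand in (2.2) is smooth near the relevant values. Therefore $A_s(f)=A^\sigma+G_\sigma(z(X_1))$, where

$$G_\sigma(z)=2az/A^\sigma+(z/A^\sigma)^2+\delta\,\Gamma_\sigma(z)$$

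and $\Gamma_\sigma$ is smooth near zero, vanishes at zero, and does not depend on $\delta$.

The terms $\sigma z\psi(u/\delta)$ cancel on averaging over $\sigma$. The regression function thus changes by

$$\frac12\sum_{\sigma=\pm1}G_\sigma(z(x_1))\{f_\sigma(u)-1+\sigma z(x_1)\psi(u/\delta)/A^\sigma\}. \tag{S.11}$$

For $i+j\le2$, the derivative $\partial_u^i\partial_{x_1}^j$ of (S.11) is $O(\eta\delta^{1-j/2}+\eta^2\delta^{2-i-j/2})=O(\eta)$, so (C) holds.

At $(u_0,x_0)$, expression (S.11) is at least $c\eta\delta$, while its average over $x_1$ at $u_0$ is $O(\delta^{3/2})$. So the targets differ by at least $c'\delta$ for large $n$. Even if the $\sigma_i$ are observed, the Kullback–Leibler divergence is at most

$$CnN\cdot\delta^{1/2}\cdot\eta^2\delta^3=C\eta^2.$$

The two-point bound completes the proof. ∎

## References

Antos, A., Györfi, L., and Kohler, M. (2000), "Lower Bounds on the Rate of Convergence of Nonparametric Regression Estimates," *Journal of Statistical Planning and Inference*, 83, 91–100.

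Bigot, J., Gouet, R., Klein, T., and López, A. (2018), "Upper and Lower Risk Bounds for Estimating the Wasserstein Barycenter of Random Measures on the Real Line," *Electronic Journal of Statistics*, 12, 2253–2289.

Bourarach, N., Heck, G., and Patilea, V. (2026), "Minimax Rates for Wasserstein Barycenters and Quantile Covariance Kernels: Three Sampling Regimes," arXiv:2612.35086.

Cai, T. T., and Low, M. G. (2011), "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *Annals of Statistics*, 39, 1012–1041.

Cai, T. T., and Yuan, M. (2011), "Optimal Estimation of the Mean Function Based on Discretely Sampled Functional Data: Phase Transition," *Annals of Statistics*, 39, 2330–2355.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *Annals of Statistics*, 22, 238–270.

Han, K., Müller, H.-G., and Park, B. U. (2019), "Additive Functional Regression for Densities as Responses," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2019.1604365.

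Ibragimov, I. A., Nemirovskii, A. S., and Khasminskii, R. Z. (1986), "Some Problems on Nonparametric Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, 31, 391–406.

Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge: Cambridge University Press.

Jeon, J. M., and Van Bever, G. (2022), "Additive Regression With General Imperfect Variables," arXiv:2212.05745.

Khasminskii, R. Z. (1979), "A Lower Bound on the Risks of Nonparametric Estimates of Densities in the Uniform Metric," *Theory of Probability and Its Applications*, 23, 794–798.

Koltchinskii, V., and Li, M. (2023), "Functional Estimation in High-Dimensional and Infinite-Dimensional Models," arXiv:2310.16129.

Lee, J., and Kennedy, E. H. (2026), "Minimax Rates for Learning Smooth Populations of Parameters," arXiv:2610.04135.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

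Peng, J., Stijven, F., Wang, L., and Gilbert, P. B. (2026), "Estimating the Wasserstein Barycenter of One-Dimensional Distributions Under Sparse Sampling," arXiv:2606.10096.

Petersen, A., and Müller, H.-G. (2016), "Functional Data Analysis for Density Functions by Transformation to a Hilbert Space," *Annals of Statistics*, 44, 183–218.

Tian, K., Kong, W., and Valiant, G. (2017), "Learning Populations of Parameters," *Advances in Neural Information Processing Systems*, 30.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019), "Maximum Likelihood Estimation for Learning Populations of Parameters," *Proceedings of the 36th International Conference on Machine Learning*.

Yudin, V. A. (1976), "The Multidimensional Jackson Theorem," *Mathematical Notes*, 20, 801–804.
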